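\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pf}{\bigskip\par\noindent{\sc Proof.\ }}
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{A Sharp Limitation on Metropolis Algorithms\\ with Sequential Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sweep of Metropolis steps for a distribution $\pi$, whose proposals all leave invariant one measure $\pi^{(0)}$, and suppose that the energy $H=-\log(\pi/\pi^{(0)})$ has finite variance. The sweep generally violates detailed balance. We prove that the integrated autocorrelation time of $H$, counted in single steps, is nevertheless at least $\frac58\var(H)$. If the proposals satisfy detailed balance for $\pi^{(0)}$, the constant improves to $\min_{z>0}z^{-2}\sinh z=0.905\ldots$, and this is optimal. For the integrated autocorrelation time, this proves a conjecture of Caracciolo, Pelissetto and Sokal. We show that the exponential autocorrelation time obeys no such bound in general, and prove instead a lower bound on the autocorrelation function.
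\end{abstract}

\noindent{\bf PACS number(s):} 02.70.Tt, 02.50.Ga, 05.10.Ln, 05.50.+q

\clearpage

In 1993, Caracciolo, Pelissetto and Sokal \cite{CPS} showed that an algorithm which repeats a single Metropolis step \cite{Metropolis,Hastings} needs at least of order $\var(H)$ iterations to decorrelate the energy $H$, however non-local its proposals may be. They assumed detailed balance (reversibility) both for the proposal and for the algorithm as a whole. Practical programs, however, often execute many Metropolis steps in a fixed order, and such a sweep is not reversible. The same authors conjectured that their bound then keeps its order of magnitude, with possible exceptions such as overrelaxation. Here we prove this conjecture for the integrated autocorrelation time, assuming of the proposals only that they leave invariant a common measure. For reversible proposals we find the optimal constant. We also show that overrelaxation is no exception, and that the bound on the exponential autocorrelation time can fail completely.

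For a sweep, the one-step estimate of \cite{CPS} and the triangle inequality show only that decorrelation takes at least of order $\var(H)^{1/2}$ steps. A square-root gain is just what the ``lifting'' of a reversible chain can achieve in other settings \cite{DHN}, and it is essentially the most that lifting can achieve \cite{lifts}. Sequential and random updating have been compared for heat-bath steps \cite{GMW,GM}, for two reversible steps \cite{Andrieu}, and for component-wise steps under a contraction hypothesis \cite{Kwon}. The gain from irreversibility has also been bounded in terms of entropy production \cite{entropy}. To our knowledge, none of these results gives a bound of order $\var(H)$ for sweeps with arbitrary proposals.

We first fix the class of algorithms. Let $S$ be a finite or countable set \cite{general}, let $\pi$ be a strictly positive probability distribution on $S$, and let $\pi^{(0)}$ be a strictly positive measure on $S$, not necessarily normalizable. As in \cite{CPS}, put
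\begin{equation}
 H(x)=-\log(\pi_x/\pi^{(0)}_x),\qquad \Delta=\Delta_{xy}=H(y)-H(x).
\end{equation}
We assume throughout that $v\equiv\var(H)$ is finite and nonzero. Static means, variances and covariances are taken in $\pi$.

Let $P^{(0)}=\{p^{(0)}_{xy}\}$ be a transition matrix that leaves $\pi^{(0)}$ invariant. A {\em Metropolis step}\/ with proposal $P^{(0)}$ is a transition matrix $P=\{p_{xy}\}$ such that
\begin{equation}\label{step}
 p_{xy}\le p^{(0)}_{xy},\qquad \pi_xp_{xy}=\pi_yp_{yx}\qquad(x\ne y).
\end{equation}
This covers all the acceptance rules of \cite{Metropolis,Hastings}. We call the proposal {\em reversible}\/ if it satisfies detailed balance for $\pi^{(0)}$. The equilibrium probabilities of proposing a change and an increase of the energy are
\begin{equation}
 f=\sum_{x,y:\,\Delta\ne0}\pi_xp^{(0)}_{xy},\qquad
 f_+=\sum_{x,y:\,\Delta>0}\pi_xp^{(0)}_{xy}.
\end{equation}
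By invariance, the time-reversed proposal $p^*_{xy}=\pi^{(0)}_yp^{(0)}_{yx}/\pi^{(0)}_x$ is again a transition matrix. From $\pi_xp_{xy}=\pi_yp_{yx}\le\pi_yp^{(0)}_{yx}$ we get
\begin{equation}\label{dom}
 p_{xy}\,e^{\Delta_{xy}}\le p^*_{xy}\qquad(x\ne y).
\end{equation}

A {\em microcanonical move}\/ is any transition matrix, reversible or not, that leaves $\pi$ invariant and never changes $H$. A {\em sweep}\/ is a product $P=P_1\cdots P_n$ of Metropolis steps and microcanonical moves, all for the same $\pi$ and $\pi^{(0)}$. For a sweep, $f$ and $f_+$ denote the sums over its Metropolis steps, so that $f_+\le f\le n$.

The argument of \cite{CPS} rests on the mean-square change of the energy, which can grow like $n^2$ under composition. We replace it by a quantity that grows at most linearly. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\pi)$. For a transition matrix $P$ that leaves $\pi$ invariant, define
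\begin{equation}\label{J}
 J(P)=\sup_{g\in L^2(\pi)}\Bigl[\,\|Pg-H\|^2-\|g-H\|^2\,\Bigr].
\end{equation}
Adding a constant to $H$ does not change $J$. Applying the definition twice gives \cite{Gao}
\begin{equation}\label{sub}
 J(PQ)\le J(P)+J(Q).
\end{equation}
Moreover $J$ is convex in $P$, being a supremum of convex functions. For a microcanonical move $J=0$, because $Pg-H=P(g-H)$ and $P$ is a contraction. It remains to bound $J$ for one Metropolis step.

\bigskip\par\noindent
{\bf Proposition.} Every Metropolis step satisfies
\begin{equation}\label{propA}
 J(P)\le\Bigl(\frac4{e^2}+\frac14\Bigr)f\le\frac45\,f .
\end{equation}
If its proposal is reversible, then
\begin{equation}\label{propB}
 J(P)\le\cI\equiv\sum_{x,y:\,\Delta>0}\pi_xp^{(0)}_{xy}\,\frac{\Delta^2}{e^\Delta-1}
 \le\min(\kappa f,\ \kappa_+f_+),
\end{equation}
where
\begin{equation}
 \kappa=\max_{z>0}\frac{z^2}{2\sinh z}=0.5523\ldots,\qquad
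 \kappa_+=\max_{z>0}\frac{z^2}{e^z-1}=0.6476\ldots
\end{equation}

\pf
Introduce the Dirichlet form, the drift of the energy and the holding probability:
\begin{gather*}
 \cE(g)=(g,(1-P)g)=\tfrac12\sum_{x,y}\pi_xp_{xy}(g_x-g_y)^2,\\
 D_x=(PH-H)_x=\sum_yp_{xy}\Delta_{xy},\qquad r_x=p_{xx}.
\end{gather*}
Write $D^+=\max(D,0)$. We shall see below that $r_x>0$ whenever $D_x>0$, and we set $(D_x^+)^2/r_x=0$ when $D_x\le0$. We claim that
\begin{equation}\label{key}
 J(P)\le\cE(H)+\sum_x\pi_x\frac{(D_x^+)^2}{r_x}.
\end{equation}

Fix $g$ and put $w=(1-P)g$. Since $P$ is self-adjoint,
\begin{align}
 &\|Pg-H\|^2-\|g-H\|^2=2(g,(1-P)H)-(g,(1-P^2)g)\notag\\
 &\qquad=\tfrac12\cE(H)-(w,D)-\tfrac12(w,(1+P)w)-\tfrac12\cE\bigl(H-(1+P)g\bigr).\label{identity}
\end{align}
To check the second equality, expand the last term and use $(1-P)+(1+P)=2$. That term is nonpositive, and we discard it. Next, $|D|=2D^++(1-P)H$, so
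\begin{align}
 -(w,D)&\le2(|w|,D^+)+(|w|,(1-P)H)\notag\\
 &\le\sum_x\pi_xr_xw_x^2+\sum_x\pi_x\frac{(D_x^+)^2}{r_x}
   +\tfrac12\cE(|w|)+\tfrac12\cE(H).\label{upper}
\end{align}
Finally, separating the diagonal terms and using $(w_x+w_y)^2\ge(|w_x|-|w_y|)^2$ in the others, we have \cite{DS}
\begin{equation}\label{lower}
 \tfrac12(w,(1+P)w)=\tfrac14\sum_{x,y}\pi_xp_{xy}(w_x+w_y)^2
 \ge\sum_x\pi_xr_xw_x^2+\tfrac12\cE(|w|).
\end{equation}
When (\ref{upper}) and (\ref{lower}) are inserted in (\ref{identity}), all terms containing $w$ cancel. This proves (\ref{key}).

We now estimate the two terms in (\ref{key}). Put
\[
 \phi_x=\sum_{y:\,\Delta\ne0}p^*_{xy},\qquad q_x=\sum_{y:\,\Delta\ne0}p_{xy}.
\]
If $\Delta_{xy}=0$, then $\pi_xp^*_{xy}=\pi_yp^{(0)}_{yx}$. Summing over these pairs and subtracting from $1$ gives $\sum_x\pi_x\phi_x=f$. The first term is then handled as in \cite{CPS}. By detailed balance, (\ref{dom}) and $\max_{z>0}z^2e^{-z}=4/e^2$,
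\begin{equation}\label{EH}
 \cE(H)=\sum_{x,y:\,\Delta>0}\pi_xp_{xy}\Delta^2
 \le\sum_{x,y:\,\Delta>0}\pi_xp^*_{xy}e^{-\Delta}\Delta^2\le\frac4{e^2}\,f .
\end{equation}
For the second term, (\ref{dom}) applied to the moves with $\Delta=0$ gives
\[
 r_x\ge1-q_x-(1-\phi_x)=\phi_x-q_x .
\]
Suppose that $D_x>0$. Then $q_x>0$, and Jensen's inequality and (\ref{dom}) give
\[
 D_x\le q_x\log\Bigl(\frac1{q_x}\sum_{y:\,\Delta\ne0}p_{xy}e^{\Delta}\Bigr)
 \le q_x\log\frac{\phi_x}{q_x}.
\]
Hence $\phi_x>q_x$, and $r_x>0$ as promised. Since $\log s\le(s-1)/\sqrt s$ for $s\ge1$,
\begin{equation}\label{quarter}
 \frac{D_x^2}{r_x}\le\frac{q_x(\phi_x-q_x)}{\phi_x}\le\frac{\phi_x}4 .
\end{equation}
Equations (\ref{key}), (\ref{EH}) and (\ref{quarter}) prove (\ref{propA}).

Now let the proposal be reversible, so that $p^*_{xy}=p^{(0)}_{xy}$. Counting only the rejected uphill proposals, and using (\ref{dom}), we have
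\[
 r_x\ge\sum_{y:\,\Delta>0}(p^{(0)}_{xy}-p_{xy})\ge\sum_{y:\,\Delta>0}p_{xy}(e^\Delta-1).
\]
The Schwarz inequality therefore gives
\[
 (D_x^+)^2\le\Bigl(\sum_{y:\,\Delta>0}p_{xy}\Delta\Bigr)^2
 \le r_x\sum_{y:\,\Delta>0}p_{xy}\frac{\Delta^2}{e^\Delta-1}.
\]
With (\ref{key}), the equality in (\ref{EH}), and (\ref{dom}) once more, we obtain
\[
 J(P)\le\sum_{x,y:\,\Delta>0}\pi_xp_{xy}\,\frac{e^\Delta\Delta^2}{e^\Delta-1}\le\cI .
\]
Clearly $\cI\le\kappa_+f_+$. Pairing each downhill proposal with its reverse gives
\begin{equation}\label{fpair}
 f=\sum_{x,y:\,\Delta>0}\pi_xp^{(0)}_{xy}(1+e^{-\Delta}).
\end{equation}
As $(e^\Delta-1)(1+e^{-\Delta})=2\sinh\Delta$, it follows that $\cI\le\kappa f$.
\epf

The quantity $\cI$ has a statistical meaning. Replace $H$ by $\beta H$. An uphill proposal is then accepted, under the usual Metropolis rule, with probability $e^{-\beta\Delta}$. At $\beta=1$ the outcome carries Fisher information $\Delta^2/(e^\Delta-1)$ about $\beta$. This is bounded, because small moves are almost always accepted and large ones almost never. For an irreversible proposal this reasoning fails, since a move with large $|\Delta|$ can have acceptance probability just below $1$. That is the purpose of (\ref{key}), which needs only a one-sided bound on the drift.

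We turn to the dynamical consequences. Let $X_0,X_1,\ldots$ be the stationary chain with transition matrix $P$. For a sweep, time is thus measured in sweeps. For a nonconstant observable $A\in L^2(\pi)$, let $\rho_{AA}(t)$ be the correlation coefficient of $A(X_0)$ and $A(X_{|t|})$, and put
\begin{equation}
 \tau_{int,A}=\frac12\sum_{t=-\infty}^\infty\rho_{AA}(t),\qquad
 \tau_{exp,A}=\limsup_{t\to\infty}\frac{t}{-\log|\rho_{AA}(t)|},
\end{equation}
and $\tau_{exp}=\sup_A\tau_{exp,A}$. If the series does not converge, we take the lower limit of its Ces\`aro means. The sample mean $\bar A_T=T^{-1}\sum_{t=0}^{T-1}A(X_t)$ then always satisfies
\begin{equation}\label{cesaro}
 \liminf_{T\to\infty}T\var(\bar A_T)=2\,\tau_{int,A}\var(A).
\end{equation}
For a single step with a reversible proposal, the theorem of \cite{CPS} states that
\begin{equation}\label{old}
 \tau_{int,H}\ge\frac{v}{\cE(H)}-\frac12\ge\frac{e^2}4\,\frac v{f_+}-\frac12,
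\end{equation}
together with a bound of the same order on $\tau_{exp}$ when $v/f_+$ is large. For sweeps we have the following.

\bigskip\par\noindent
{\bf Theorem.} Let $P$ be a sweep with $f>0$. Put $K=\min(\kappa f,\kappa_+f_+)$ if all its proposals are reversible, and $K=\frac45f$ otherwise. Then, for every nonconstant $A\in L^2(\pi)$ and all $T,t\ge1$,
\begin{subequations}\label{thm}
\begin{gather}
 \var(\bar A_T)\ge\frac{\cov(A,H)^2}{v+(T-1)K},\label{thmA}\\[1mm]
 \tau_{int,H}\ge\frac v{2K},\qquad
 \tau_{int,A}\ge\frac{\cov(A,H)^2}{2K\var(A)},\label{thmB}\\[1mm]
 \rho_{HH}(t)\ge\frac{v-tK}{v+tK}.\label{thmC}
\end{gather}
If the sweep itself satisfies detailed balance and $K<v$, then also
\begin{equation}\label{thmD}
 \tau_{exp,H}\ge1\Big/\log\frac{v+K}{v-K}.
\end{equation}
\end{subequations}
The same conclusions hold for any transition matrix that leaves $\pi$ invariant, with any finite positive $K\ge J(P)$.

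\pf
For a sweep, $J(P)\le K$ by the Proposition and (\ref{sub}), so it suffices to prove the last assertion. We may assume that $H$ and $A$ have mean zero. The hypothesis $J(P)\le K$ says that
\begin{equation}\label{use}
 \|g\|^2-\|Pg\|^2\ge2(H,g-Pg)-K\qquad\text{for all }g\in L^2(\pi).
\end{equation}

Fix a real number $\lambda$. Define $g_{T-1}=\lambda A$, and $g_{t-1}=\lambda A+Pg_t$ for $1\le t\le T-1$. This gives the usual martingale decomposition
\[
 \lambda T\bar A_T=g_0(X_0)+\sum_{t=1}^{T-1}\bigl[g_t(X_t)-(Pg_t)(X_{t-1})\bigr].
\]
Its terms are orthogonal by the Markov property. Using (\ref{use}) and $\|g_0\|^2\ge2(H,g_0)-v$, we get
\begin{align*}
 \lambda^2T^2\var(\bar A_T)
 &=\|g_0\|^2+\sum_{t=1}^{T-1}\bigl(\|g_t\|^2-\|Pg_t\|^2\bigr)\\
 &\ge2\Bigl(H,\ g_0+\sum_{t=1}^{T-1}(g_t-Pg_t)\Bigr)-v-(T-1)K\\
 &=2\lambda T\cov(A,H)-v-(T-1)K .
\end{align*}
This holds for every $\lambda$, and the discriminant condition is (\ref{thmA}). Letting $T\to\infty$ and using (\ref{cesaro}) gives (\ref{thmB}).

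By (\ref{sub}), the inequality (\ref{use}) holds with $P^t$ and $tK$ in place of $P$ and $K$. Apply it to $g=\lambda H$, and write $\rho=\rho_{HH}(t)$. Since $\|P^tH\|^2\ge\rho^2v$, we find
\[
 tK\ge2\lambda(1-\rho)v-\lambda^2(1-\rho^2)v\qquad\text{for all }\lambda .
\]
This excludes $\rho=-1$. The choice $\lambda=1/(1+\rho)$ gives $tK\ge v(1-\rho)/(1+\rho)$, which is (\ref{thmC}).

If $P$ is self-adjoint, the spectral theorem and Jensen's inequality give $\rho_{HH}(2t)\ge\rho_{HH}(1)^{2t}$. Hence (\ref{thmC}) implies (\ref{thmD}).
\epf

Since $f\le n$, the autocorrelation time counted in single steps satisfies
\begin{equation}\label{headline}
 n\,\tau_{int,H}\ge
 \begin{cases}
  v/(2\kappa)=(0.905\ldots)\,v&\text{for reversible proposals,}\\[1mm]
  \frac58\,v&\text{for all $\pi^{(0)}$-invariant proposals.}
 \end{cases}
\end{equation}
The inequality (\ref{thmA}) has the form of a Cram\'er--Rao bound, like the information bounds of \cite{GMW} and the fluctuation-response inequality of \cite{FRI}. An independent sample carries information $v$ about the temperature, while a sweep adds at most $K$. It therefore takes at least $v/K$ sweeps to gain the equivalent of one new sample.

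The proof of (\ref{thmA}) allows a different matrix at each time, with $(T-1)K$ replaced by the sum of their bounds. So the limitation persists if one measures after every step, or follows a fixed schedule that is not periodic. By convexity of $J$, the Theorem also covers sweeps drawn independently at random, with $f$ and $f_+$ replaced by their means. In particular (\ref{thmD}) applies to Metropolis steps executed in a fresh uniformly random order, or forwards and then backwards.

\bigskip

{\bf Example 1.} {\em Independent spins: the constants are optimal.}\/
Let $S=\{0,1\}^V$, let $\pi^{(0)}$ be uniform, and let $H=z\sum_j\sigma_j+{\rm const}$ with $z>0$. Put $u=e^{-z}$. Visit the spins in order, propose to flip each one, and accept with probability $\min(1,e^{-\Delta})$. Each spin performs an independent two-state chain with nontrivial eigenvalue $-u$, so $\rho_{HH}(t)=(-u)^{|t|}$. Summing $\cI$ over the sweep, we have
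\[
 f=n=V,\qquad f_+=\frac V{1+u},\qquad v=\frac{Vz^2u}{(1+u)^2},\qquad
 \cI=\frac{fz^2}{2\sinh z}=\frac{f_+z^2}{e^z-1}.
\]
It follows that
\begin{equation}
 \tau_{int,H}=\frac12\,\frac{1-u}{1+u}=\frac v{2\cI},\qquad
 \rho_{HH}(1)=\frac{v-\cI}{v+\cI}.
\end{equation}
At $z=1.915\ldots$ we have $\cI=\kappa f$, and at $z=1.593\ldots$ we have $\cI=\kappa_+f_+$. Thus neither constant can be improved in (\ref{thmB}) or (\ref{thmC}), and the first line of (\ref{headline}) is attained for every $V$.

For comparison, consider a single step with a reversible proposal, which includes random updating. Then (\ref{EH}) and (\ref{fpair}) give $\cE(H)\le\kappa_0f$, where $\kappa_0=\max_{z>0}z^2/(e^z+1)=0.4828\ldots$\ By (\ref{old}),
\[
 \tau_{int,H}\ge\frac v{\kappa_0f}-\frac12 .
\]
The same spins, updated at random sites with $z=2.217\ldots$, attain this bound, because $H-\langle H\rangle$ is an eigenfunction. Passing from random to sequential updating therefore lowers the optimal coefficient of $v/f$ by exactly the factor $2\kappa/\kappa_0=2.28\ldots$

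\bigskip

{\bf Example 2.} {\em A shift register: no bound on $\tau_{exp}$.}\/
Put the same spins on a ring. With probability $\theta$ propose to flip spin $0$, and accept as before. Then rotate the configuration by one site. The rotation is microcanonical. It is also a product of two reflections, each of which is a Metropolis step, so we may regard the sweep as three Metropolis steps.

Each spin is updated once in every $V$ sweeps, with eigenvalue $\eta=1-\theta(1+u)$. For $k\ge0$ and $0\le s<V$ we therefore have
\begin{equation}
 \rho_{HH}(kV+s)=\Bigl(1-\frac sV\Bigr)\eta^k+\frac sV\,\eta^{k+1},\qquad
 \tau_{int,H}=\frac V2\,\frac{1+\eta}{1-\eta}.
\end{equation}
For $\theta=1$ we again find $\tau_{int,H}=v/(2\cI)$. So (\ref{thmB}) is sharp even for three-step sweeps with arbitrarily large $\tau_{int,H}$. In particular the constant $e^2/4$ of (\ref{old}) does not carry over to sweeps.

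For $\theta=1/(1+u)$ each update draws the spin afresh from its equilibrium distribution. Every row of $P^V$ then equals $\pi$, so $\tau_{exp}=0$, although $v/n\to\infty$ as $V\to\infty$. Hence detailed balance cannot simply be dropped in (\ref{thmD}). What survives is (\ref{thmC}): for every sweep, $\rho_{HH}(t)\ge\frac12$ as long as $t\le v/(3K)$. This also bounds the mixing time from below \cite{mixing}.

\bigskip

{\bf Example 3.} {\em Overrelaxation.}\/
Energy-conserving reflections \cite{OR} are microcanonical moves, so any number of them can be added to a sweep without changing $K$.

Adler's successive overrelaxation \cite{Adler} is covered by the last assertion of the Theorem, on a continuous state space \cite{general}. Let $\pi^{(0)}$ be Lebesgue measure on $\mathbb R^V$, and let $H$ be quadratic in each variable separately. Let $\xi$ be the variable at site $j$, standardized by its conditional mean and variance. The update $P_j$ replaces $\xi$ by $\alpha\xi+\sqrt{1-\alpha^2}\,\zeta$, where $\zeta$ is a fresh unit Gaussian and $|\alpha|<1$.

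Write $H=H_0+H_1$, where $H_1=(\xi^2-1)/2$ and $H_0$ does not depend on site $j$. Then $P_j$ is self-adjoint, $P_jH_0=H_0$, $P_jH_1=\alpha^2H_1$, $(H_0,H_1)=0$ and $\|H_1\|^2=\frac12$. For $g=cH_1+g'$ with $(g',H_1)=0$, the contraction property applied to $g'-H_0$ gives
\[
 \|P_jg-H\|^2-\|g-H\|^2\le\tfrac12\bigl[(c\alpha^2-1)^2-(c-1)^2\bigr]
 \le\frac12\,\frac{1-\alpha^2}{1+\alpha^2}.
\]
Let $C_h=v/V$ be the specific heat. For one pass through the sites in any order, (\ref{sub}) and (\ref{thmB}) yield
\begin{equation}
 \tau_{int,H}\ge\frac{1+\alpha^2}{1-\alpha^2}\,C_h\ge C_h .
\end{equation}
Whatever it gains for other observables, overrelaxation obeys the specific-heat bound on $\tau_{int,H}$.

\bigskip

{\bf Example 4.} {\em Lifted walks and parallel tempering.}\/
Let $\Phi$ be a bijection of $S$ that preserves $\pi^{(0)}$, and adjoin a uniformly distributed direction $s=\pm1$. The guided walk \cite{Gustafson,DHN} proposes $x\to\Phi^sx$ and reverses $s$ upon rejection. It is a Metropolis step with the reversible proposal $(x,s)\to(\Phi^sx,-s)$, followed by the microcanonical move $s\to-s$. Hence $\tau_{int,H}\ge v/(2\kappa)$. A lift of this kind cannot reduce the order $v$ to $v^{1/2}$.

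Next take replicas $x_1,\ldots,x_m$ with distributions proportional to $e^{-\beta_kH}\pi^{(0)}$, where $\beta_1=1$ and $H$ has finite variance in each. Update them by Metropolis steps with reversible proposals, and exchange them in any fixed order, for instance the even-odd order of \cite{DEO}. All proposals are reversible for the product of $m$ copies of $\pi^{(0)}$, and the corresponding energy is $\sum_k\beta_kH(x_k)$ up to a constant. Its covariance with $A=H(x_1)$ is $v=\var(A)$. Therefore
\begin{equation}
 \tau_{int,A}\ge\frac v{2\kappa f},
\end{equation}
where $f$ counts the energy-changing proposals in all replicas, exchanges included. This holds even if a replica at $\beta=0$ is sampled exactly and at no cost.

\bigskip

{\bf Example 5.} {\em Cluster and pivot proposals.}\/
In the non-local examples of \cite{CPS} one has $H=\epsilon M+{\rm const}$, where $M$ is the interaction that the cluster or pivot proposals ignore. Let such reversible proposals be applied in any order. On a finite state space $\cov(A,H)=-\epsilon\,d\langle A\rangle/d\epsilon$, so
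\begin{equation}
 \tau_{int,M}\ge\frac{\epsilon^2\var(M)}{2\kappa f},\qquad
 \tau_{int,A}\ge\frac{\epsilon^2}{2\kappa f\var(A)}
 \Bigl(\frac{d\langle A\rangle}{d\epsilon}\Bigr)^2 .
\end{equation}
Every observable thus inherits the bound for $M$, multiplied by its squared correlation coefficient with $M$. For the self-avoiding walk, note 19 of \cite{CPS} suggests that the bound is inherited in full. We do not settle that question.

\bigskip

Two hypotheses remain in the Theorem, and neither can simply be omitted. Something must tie the proposals to $H$, since exact sampling is itself a Metropolis step with reference measure $\pi$. The acceptance rule must also satisfy detailed balance, as in (\ref{step}); invariance of $\pi$ is not enough.

To see this, let $\pi$ be uniform on a ring of $2N\ge4$ sites, and let $\pi^{(0)}_x=2^{|x|}$, where $|x|$ is the distance from the origin. Propose each uphill neighbor with probability $\frac12$ and each downhill neighbor with probability $\frac14$. This proposal is reversible. Reject all counterclockwise moves, and accept clockwise moves with probability $\frac12$ uphill and $1$ downhill. The chain advances with probability $\frac14$ from every site, so it leaves $\pi$ invariant. Its Fourier modes have eigenvalues $\lambda=(3+\omega)/4$ with $\omega^{2N}=1$, and ${\rm Re}\,[(1+\lambda)/(1-\lambda)]=3$ for $\omega\ne1$. Thus $\tau_{int,H}=\frac32$, while $v$ grows like $N^2$.

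We have not determined the optimal constant for irreversible proposals. By (\ref{headline}) and Example 1, it lies between $\frac58$ and $1/(2\kappa)$.

\begin{thebibliography}{99}
\bibitem{general} The deduction of (\ref{thm}) from $J(P)\le K$ uses only $L^2(\pi)$ and the Markov property, so it holds on any measurable space. The Proposition holds on any standard Borel space, with $\pi^{(0)}$ $\sigma$-finite and equivalent to $\pi$. There one puts $r_x=P(x,\{x\})$, reads (\ref{dom}) as an inequality between measures in $y$ for almost every $x$, and replaces sums by integrals.
\bibitem{mixing} Let $\bar d(t)$ be the supremum of the total-variation distances between rows of $P^t$. A standard argument gives $\bar d(t)\ge\rho_{HH}(t)^2$. Indeed, the positive self-adjoint transition matrix $Q=(P^t)^\dagger P^t$ contracts oscillations by a factor $\bar d(t)$. For bounded $g$ with mean $0$ and norm $1$, it follows that $(g,Qg)^k\le(g,Q^kg)\le\bar d(t)^k\,{\rm osc}(g)$ for all $k$. So $\|P^tg\|^2\le\bar d(t)$, and this extends to unbounded $g$ by density. Thus $\bar d(t)\ge\frac14$ for $t\le v/(3K)$.
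\end{thebibliography}

\end{document}
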